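# A SHORT PROOF OF WEAK CONVERGENCE FOR RANDOMLY INDEXED STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

AMS subject classification: Primary 62L20; Secondary 60F17, 62L15.

Keywords and phrases: random indices, strong approximations, weighted supremum norm.

## ABSTRACT

A short, self-contained proof is given of the random-index limit theorem of Frees (1983) for an almost surely convergent scalar stochastic approximation process. The recursion is summed once, and its nonlinear part is absorbed in a weighted supremum norm. No preliminary rate of convergence is needed, so the three polynomial rates in the original hypotheses can be dropped. It suffices that the regression function have a large enough derivative at its root, that the bias converge, that the noise sums be Brownian up to $o(t^{1/2})$, and that the normalized index converge in probability to a positive random variable. Convergence holds away from the origin, and in $D[0,\infty)$ with any weight $t^p$, $p>0$. The weight cannot be omitted at the origin.

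## §1. Introduction and Summary

A stochastic approximation (SA) procedure is often halted at a time chosen from the data, so its limit theory has to allow a random sample size. Frees (1983) studied this question for the algorithm

$$X_{n+1}=X_n-n^{-1}\{f(X_n)+n^{\tau-1/2}\beta_n+n^{\tau}\varepsilon_n\},\qquad n\ge1. \tag{1.1}$$

Here $f:R\to R$ is a measurable function with root $\theta$, the constant $\tau$ lies in $[0,1/2]$, and the random variables $\beta_n$ and $\varepsilon_n$ represent bias and noise. His main result (Theorem 3.2) says that the standardized path keeps its Gaussian limit when $n$ is replaced by a random index $N_n$. The index need only satisfy $N_n/m_n\to N>0$ in probability for some constants $m_n\to\infty$, and $N$ may depend on the whole process. The noise sums must have a Brownian approximation, but need not form a martingale.

Frees's proof rests on an almost sure representation of $X_n$, with polynomial error, as a weighted sum of the noise. For the proof of that representation he refers to the argument of Ruppert (1982); an earlier result of this type is due to Kersting (1977). He then uses a lemma of Ruppert on weighted sums, a mixing lemma of Csörgő and Révész (1981), and a random-index theorem of Durrett and Resnick (1977).

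The closest later argument known to us is that of Zhang (2016, Theorem 3.1), who obtains the Gaussian approximation for multivariate algorithms with martingale noise. He solves the recursion with random matrix products to get a preliminary rate, and inserts that rate into a bound of order $|x-\theta|^{1+\eta}$ for the nonlinear term. He then discretizes a stochastic differential equation and solves the recursion a second time. Central limit theorems without such a bound are known for martingale noise; see Fabian (1968) and Zhang (2016, Theorem 2.3). Flamand and Brunel (2026) prove a functional theorem for stochastic gradient descent at deterministic indices by diffusion approximation. The general stopping rule theorems of Glynn and Whitt (1992) and Blanchet, Glynn and Yang (2026) take a functional limit theorem as a hypothesis.

The simplification here is that a *relative* error bound is enough. In a suitable weighted norm, one telescoping sum shows that the error is small compared with the SA path itself. By the triangle inequality, it is then small compared with the Gaussian path. This bound is preserved under a change of time scale, so it applies directly at a random index. The preliminary rate, the products and the second pass through the recursion all disappear. We obtain no polynomial almost sure error rate, and the main theorem needs none.

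The individual devices are old. The weighted noise sum is that of Kersting and Ruppert, and (3.4) below is a rate-free form of Ruppert's Lemma 4.1. Weighted supremum norms are standard for differential equations (Bielecki, 1956). Lemma 3.1 follows the classical route through asymptotic independence and a random change of time (Rényi, 1958; Billingsley, 1968, §17; Durrett and Resnick, 1977; Aldous, 1978). No result of the SA or random-index literature is assumed.

The assumptions are listed in §2, and the whole proof is in §3.

## §2 Notation and Assumptions

Write $[t]$ for the integer part of $t$, $=_D$ for equality in law, and $\Rightarrow$ for weak convergence. The space $C[0,\infty)$ carries the topology of locally uniform convergence, and $D[a,\infty)$ carries the $J_1$-topology. The symbols $o(\cdot)$ and $O(\cdot)$ are meant almost surely (a.s.), and $o_p(\cdot)$ and $O_p(\cdot)$ in probability.

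**A1.** $f(\theta)=0$, the derivative $G=f'(\theta)$ exists, and $\gamma=G-1/2+\tau>0$.

**A2.** $\beta_n\to\beta$ a.s., where $\beta$ is a constant.

**A3.** $X_n\to\theta$ a.s.

**A4.** Some probability space carries a sequence $\{e_n\}=_D\{\varepsilon_n\}$ and a standard Brownian motion $B$ such that, for a constant $\sigma>0$,
$$\sum_{k\le t}e_k=\sigma B(t)+o(t^{1/2}).$$

**A5.** $N_n$ and $N$ are positive random variables, and $N_n/m_n\to N$ in probability for some positive constants $m_n\to\infty$.

Remarks: Frees's A1–A5 imply these conditions. He requires remainders $O(|x-\theta|^{1+\eta})$ in A1, $o(n^{-\rho})$ in A2 and $O(t^{1/2-\epsilon})$ in A4, with $\eta,\rho,\epsilon>0$.

We may and do take $e_n=\varepsilon_n$. Indeed, let $K$ be a regular conditional distribution of $B$ given $\{e_n\}$, and extend the original space $(\Omega,F,P)$ to $\Omega\times C[0,\infty)$ with the measure $P(d\omega)K(\{\varepsilon_n(\omega)\},db)$. This supplies $B$ and preserves the joint law of all the original variables, including the indices.

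Besides Wiener integrals and the Prokhorov, Slutsky and continuous mapping theorems, we use three textbook facts (see Kallenberg, 2002).

(i) A standard Brownian motion satisfies $\limsup_{t\downarrow0}|B(t)|/\{2t\log\log(1/t)\}^{1/2}=1$ a.s.

(ii) An event that is measurable with respect to $\{B(t):t\ge s\}$ for every $s$ has probability 0 or 1.

(iii) If sigma fields $\mathcal T_s$ decrease to $\mathcal T$ as $s\to\infty$, then $P(A|\mathcal T_s)\to P(A|\mathcal T)$ in $L^1$ for every event $A$.

## §3 SA Convergence Results

Define the standardized process and its Gaussian counterpart by

$$W(t)=[t]^{1/2-\tau}(X_{[t]+1}-\theta)+\beta/\gamma,\qquad Z(t)=-\sigma t^{-\gamma}\int_0^t s^{\gamma-1/2}\,dB(s), \tag{3.1}$$

for $t\ge0$ and $t>0$ respectively, with $0^0=1$. The integral is a continuous centered Gaussian process with independent increments and variance $t^{2\gamma}/(2\gamma)$. Hence

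$$Z(t)=(2\gamma)^{-1/2}\sigma\,t^{-\gamma}B^*(t^{2\gamma}) \tag{3.2}$$

for a standard Brownian motion $B^*$. This is the limit process in Frees's theorem.

For a function $x$ and $r>0$, put $x_r(t)=x(rt)$. Thus $W_n$ is Frees's process (3.1), and $Z_r=_DZ$ by Brownian scaling. For $p>0$, fact (i) shows that $t^pZ(t)$ extends continuously by the value 0 at $t=0$. Consequently the weighted norm

$$\|x\|_t=\sup_{0<s\le t}s^p|x(s)|$$

is finite for $Z$, as it is for the step function $W$.

**Theorem 3.1**

*Assume A1–A4 and let $0<p<\gamma$. Then, as $t\to\infty$,*

$$\|W-Z\|_t=o(t^p+\|Z\|_t)\quad\text{a.s.} \tag{3.3}$$

Proof: Let $R(t)=\sum_{k\le t}\varepsilon_k-\sigma B(t)$, which is $o(t^{1/2})$ by A4. Integrating $s^{\gamma-1/2}\,dR(s)$ by parts over $(1,t]$ gives

$$\sum_{k\le t}k^{\gamma-1/2}\varepsilon_k+t^\gamma Z(t)=O(1)+t^{\gamma-1/2}R(t)-(\gamma-\tfrac12)\int_1^t s^{\gamma-3/2}R(s)\,ds=o(t^\gamma). \tag{3.4}$$

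Since $k^\gamma W(k)=k^G(X_{k+1}-\theta)+\beta k^\gamma/\gamma$, multiplying (1.1) by $k^G$ gives

$$k^\gamma W(k)-(k-1)^\gamma W(k-1)=-k^{\gamma-1/2}\varepsilon_k+d_k, \tag{3.5}$$

where

$$d_k=\big\{(k^G-(k-1)^G)(X_k-\theta)-k^{G-1}f(X_k)\big\}+\big\{(k^\gamma-(k-1)^\gamma)\beta/\gamma-k^{\gamma-1}\beta_k\big\}.$$

The first brace is $o(1)\,k^{G-1}|X_k-\theta|$ by A1 and A3. The second is $o(k^{\gamma-1})$ by A2. Also $X_k-\theta=(k-1)^{\gamma-G}(W(k-1)-\beta/\gamma)$ for $k\ge2$. Therefore, with $Q(t)=t^p+\|W\|_t$,

$$d_k=o\big(k^{\gamma-1}(1+|W(k-1)|)\big)=o\big(k^{\gamma-p-1}Q(k)\big).$$

Because $Q$ is increasing and $p<\gamma$, it follows that $\sum_{k\le t}|d_k|=o(t^{\gamma-p}Q(t))$. Sum (3.5) over $k\le t$, and use (3.4) and $Q(t)\ge t^p$, to get

$$[t]^\gamma W(t)=t^\gamma Z(t)+o(t^{\gamma-p}Q(t)).$$

We may replace $[t]^\gamma$ by $t^\gamma$ here, since $|W(t)|\le t^{-p}Q(t)$. Thus

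$$t^p|W(t)-Z(t)|=o(Q(t)).$$

The left side is bounded on bounded intervals and $Q(t)$ increases to infinity, so $\|W-Z\|_t=o(Q(t))$ as well. Hence, for each $\delta\in(0,1/2)$ and all large $t$,

$$\|W-Z\|_t\le\delta\,(t^p+\|W\|_t)\le\delta\,(t^p+\|Z\|_t)+\tfrac12\|W-Z\|_t.$$

The last term is finite, and subtracting it proves (3.3). ‡

The next lemma concerns only the Gaussian process.

**Lemma 3.1**

*Assume A5, let $p>0$, and put $U_r(t)=t^pZ(rt)$ with $Z$ as in (3.2). Then $U_{N_n}\Rightarrow U_1$ in $C[0,\infty)$.*

Proof: Let $\mathcal T_s$ be the sigma field generated by $\{Z(t):t\ge s\}$. Fix times $0<t_1<\dots<t_j$ and real numbers $y,y_1,\dots,y_j$, and put

$$A=\{N\le y\},\qquad H_r=\{U_r(t_i)\le y_i\text{ for all }i\le j\}.$$

Then $H_r\in\mathcal T_{rt_1}$ and $P(H_r)=P(H_1)$. By (ii), applied to $B^*$, and (iii),

$$|P(A\cap H_r)-P(A)P(H_1)|\le E\,|P(A|\mathcal T_{rt_1})-P(A)|\to0\qquad(r\to\infty).$$

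The pairs $(U_{m_n},N)$ are tight, since neither marginal law depends on $n$. So they converge weakly to $(U',N)$, where $U'$ is a copy of $U_1$ independent of $N$. By A5, also $(U_{m_n},N_n/m_n)\Rightarrow(U',N)$.

The map $(x,c)\mapsto c^{-p}x(c\,\cdot)$ is continuous on $C[0,\infty)\times(0,\infty)$. Applying it gives $U_{N_n}\Rightarrow N^{-p}U'(N\,\cdot)$. Given $N=c$, this limit has the law of $U_c$, which is the law of $U_1$. ‡

We can now prove the main theorem.

**Theorem 3.2**

*Assume A1–A5. Then, for every $p>0$,*

$$t^pW_{N_n}(t)\Rightarrow t^pZ(t)\quad\text{in }D[0,\infty), \tag{3.6}$$

*and, for every $a>0$,*

$$W_{N_n}(t)\Rightarrow Z(t)\quad\text{in }D[a,\infty). \tag{3.7}$$

Proof: First let $p<\gamma$, and fix $T>0$. Put $\Delta(t)=\|W-Z\|_t/(t^p+\|Z\|_t)$. Since $\|x_r\|_T=r^{-p}\|x\|_{rT}$,

$$\|W_{N_n}-Z_{N_n}\|_T=\Delta(N_nT)\,\big(T^p+\|Z_{N_n}\|_T\big).$$

The first factor is $o_p(1)$, because $\Delta(t)\to0$ a.s. by Theorem 3.1 and $N_n\to\infty$ in probability. The second is $O_p(1)$ by Lemma 3.1. Thus $t^pW_{N_n}(t)-U_{N_n}(t)\to0$ uniformly on each $[0,T]$, in probability, and Lemma 3.1 gives (3.6).

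Multiplication by a fixed continuous function is $J_1$-continuous at continuous paths. Multiplying by a positive power of $t$ gives (3.6) for the remaining $p$. Restricting to $[a,\infty)$ and multiplying by $t^{-p}$ gives (3.7). ‡

Remarks: Frees writes his conclusion as $W_{N_n}\Rightarrow Z$ in $D[0,\infty)$. His proof arrives at (3.6) with $p=1/2$ and then divides by $t^{1/2}$, which yields (3.7). Both statements are contained in Theorem 3.2.

The origin has to be treated in this way. By (i) and (3.2), $Z$ is a.s. unbounded near 0, so it is not an element of $D[0,\infty)$. Nor can $W_{N_n}$ have any other limit in that space. For every $M$, (3.7) gives

$$\liminf_n P\Big(\sup_{0\le t\le1}|W_{N_n}(t)|>M\Big)\ge\lim_{a\downarrow0}P\Big(\sup_{a\le t\le1}|Z(t)|>M\Big)=1,$$

so the sequence is not tight. The range $p>0$ in (3.6) is therefore best possible.

The form of the result used for fixed-width confidence intervals follows at once.

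**Corollary 3.3**

*Assume A1–A5, with $N_n$ integer valued. Then $N_n^{1/2-\tau}(X_{N_n}-\theta)$ converges in law to the normal distribution with mean $-\beta/\gamma$ and variance $\sigma^2/(2\gamma)$.*

Proof: The indices $\max(N_n-1,1)$ also satisfy A5. Apply (3.7) to them at $t=1$, and use $N_n\to\infty$ in probability. ‡
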